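\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The price of connected recovery of infrastructure networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In neighbor-aided network installation, the nodes of a connected $n$-node graph are installed one at a time, and a node with $k$ installed neighbors costs $f(k)$.
The greedy heuristic for this problem always extends the region that is already installed.
We determine how far it can be from the optimum, and how far any rule of this kind can improve on it, for the costs $f(k)=(1+k)^{-\alpha}$ with fixed $\alpha>0$.
We find the order of the worst-case ratio of the heuristic for every $\alpha$.
For $\alpha=1$ it is $\Theta(\sqrt{n/\log n})$, even with the best starting node and tie-breaking.
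In contrast, for $\alpha\le1$ some sequence that keeps the installed region connected is within a factor $1+e\,2^{-\alpha}$ of the optimum.
For $\alpha>1$ the worst-case ratio of the best such sequence is $n^{\theta}$ up to a polylogarithmic factor, where $\theta=2(\alpha^2-1)/(\alpha(2\alpha+3))$.
Finally, for non-increasing costs that are positive at $1$ and eventually zero this ratio is $\Theta(n)$. The previous lower bound, for one such cost, was $\Omega(\log n)$.
\end{abstract}

\section{Introduction}

Crews that rebuild a road or power network usually work outward from the part that already functions.
Opening a second, isolated site is expensive, since nothing nearby can support the work.
Gutfraind, Bradonji\'c and Novikoff \cite{GBN} modeled this effect by the Neighbor Aided Network Installation Problem (NANIP), in which a node costs $f(k)$ if $k$ of its neighbors were installed before it.
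They proposed a greedy heuristic that always installs a cheapest node.
It came within $5\%$ of the optimum in their simulations with $f(k)=1/(1+k)$, and they recommended it as a planning rule.

A greedy sequence is \emph{connected}: every node after the first is adjacent to an earlier one.
We ask two questions. How much can the greedy rule lose? And how much of that loss is unavoidable for a planner who works outward from a single site, even with unlimited computing power?
We call the unavoidable factor the \emph{price of connectivity}.

We answer both questions for the power laws $f_\alpha(k)=(1+k)^{-\alpha}$.
The table gives the worst-case ratio to the optimum over connected graphs with at most $n$ nodes, with $\alpha$ fixed.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
 & greedy sequence & best connected sequence\\ \hline
$0<\alpha<1$ & $\Theta(n^{\alpha^2/(\alpha+1)})$ & at most $1+e\,2^{-\alpha}$\\
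$\alpha=1$ & $\Theta(\sqrt{n/\log n})$ & at most $1+e/2$\\
$\alpha>1$ & $\Theta(n^{\alpha/(\alpha+1)})$ & $\Omega(n^{\theta}/\log^{\alpha+1}n)$ and $O(n^{\theta})$
\end{tabular}
\end{center}
Here
\begin{equation}\label{eq:theta}
\theta=\frac{2(\alpha^2-1)}{\alpha(2\alpha+3)}\,.
\end{equation}
The last entry is our main result.
For $\alpha=2$, for example, the greedy exponent is $2/3$. A better connected sequence reduces it to $3/7$, and no connected sequence can do better in the worst case.
The cost function simulated in \cite{GBN} lies exactly at the boundary beyond which the price becomes unbounded.

The closest earlier work is by Gutfraind, Kun, Lelkes and Reyzin \cite[Section 4]{GKLR}.
For $f(k)=\max(2-k,0)$ they showed that connected sequences can lose a factor $\Omega(\log n)$, and that the greedy rule with unfavorable tie-breaking can lose $\Theta(n)$.
We raise their first bound to the optimal $\Theta(n)$.
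Their graphs give no unbounded ratio for a power law, because most of their nodes have bounded degree.
All our examples borrow their device of gluing two copies of a graph, so that one copy must be entered from the wrong end.
The computational complexity of NANIP is studied in \cite{GBN,GKLR} and by Borsik and Madarasi \cite{BM}. Our bounds use no complexity assumption.
The greedy rule is also known as maximum cardinality search \cite{TY}, and the counting we use for it resembles that of Nagamochi and Ibaraki \cite{NI}.

\section{Formulation and Basic Results}

Let $G=(V,E)$ be a connected simple graph on $n$ nodes, and let $f:\mathbb N_0\to\mathbb R_{\ge0}$ be non-increasing with $f(0)>0$.
For a permutation $\sigma$ of $V$, let $r(v,G,\sigma)$, or $r_v$ for short, be the number of neighbors of $v$ that precede $v$.
We call these the \emph{predecessors} of $v$, and we call $v$ a \emph{source} if $r_v=0$.
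The cost of $\sigma$ is
\[
C_G(\sigma)=\sum_{v\in V}f(r_v),
\]
and $\OPT(G)$ is its minimum over $\sigma$.
A sequence is connected if its first node is its only source.
The price of connectivity $\Pi_f(n)$ is the maximum, over connected graphs $G$ with at most $n$ nodes, of the least cost of a connected sequence divided by $\OPT(G)$.

Constants in $O$, $\Omega$ and $\Theta$ depend only on $f$.
We write $F(n)=\sum_{k=0}^{n-1}f(k)$.
We often use Jensen's inequality in the following form: under $f_\alpha$, any $j$ nodes whose values $r_v$ average at most $x$ cost at least $j(1+x)^{-\alpha}$ in total.

\begin{lem}\label{lem:opt}
$\OPT(G)\ge F(n)$ and $\OPT(G)\ge\sum_v f(\deg v)$.
\end{lem}
\begin{proof}
If $v$ is the $t$-th node of a sequence, then $r_v\le t-1$ and $r_v\le\deg v$.
\end{proof}

Our upper bounds on $\Pi_f$ repair a given sequence $\sigma$.
For a node $u$, let $P_u$ be the component of $u$ in the subgraph induced by $u$ and the nodes before it in $\sigma$.
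It contains all predecessors of its nodes, and so it contains a source.

\begin{lem}\label{lem:fresh}
Let $I\subseteq V$ and $v\in V$. Suppose that no node outside $I$ that precedes $v$ has a neighbor in $I$.
If $u\notin I$ precedes $v$, then $P_u$ is disjoint from $I$.
\end{lem}
\begin{proof}
Otherwise the connected graph $P_u$ has an edge with exactly one end in $I$. The other end precedes $v$, a contradiction.
\end{proof}

The simplest obstacle to a connected sequence is a chain of links that are free to cross in one direction only.
This already settles the cost function considered in \cite{GKLR}.

\begin{prop}\label{prop:linear}
If $f(1)>0$ and $f(q)=0$ for some $q$, then $\Pi_f(n)=\Theta(n)$.
\end{prop}
\begin{proof}
Every sequence costs between $f(0)$ and $nf(0)$, so $\Pi_f(n)\le n$.

For the lower bound, form a chain from cliques $K_0,\dots,K_g$ of $q$ nodes each and independent sets $\Lambda_1,\dots,\Lambda_g$ of $q^2$ nodes each.
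Join $\Lambda_a$ completely to $K_a$.
Join each node of $\Lambda_a$ to one node of $K_{a-1}$, so that each node of $K_{a-1}$ gets $q$ of these edges.
Let $G$ consist of two chains that share $K_0$. We can take $g=\Theta(n)$.

Installing each chain in the order $K_g,\Lambda_g,K_{g-1},\dots$ costs at most $2F(q)$ in total.
A connected sequence enters at least one chain through $K_0$.
In that chain, the first node of every $\Lambda_a$ has exactly one predecessor, so the sequence costs at least $gf(1)$.
\end{proof}

\section{The Greedy Heuristic}

A sequence is \emph{greedy} if each node, at the time it is installed, has the most installed neighbors among the remaining nodes.
The first node and all ties are arbitrary.
The analysis rests on the fact that nodes installed with little aid cannot have many later neighbors.

\begin{lem}\label{lem:count}
In a greedy sequence, for every integer $k\ge0$,
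\[
\sum_{v:\,r_v\le k}(\deg v-r_v)\le(k+1)n\,.
\]
\end{lem}
\begin{proof}
The sum counts the pairs $(v,z)$ in which $v$ is a predecessor of $z$ and $r_v\le k$.
Fix $z$ and consider the last such $v$.
When $v$ was chosen, $z$ had at most $r_v\le k$ installed neighbors.
Hence $z$ is the second member of at most $k+1$ pairs.
\end{proof}

\begin{cor}\label{cor:dense}
Let $f=f_\alpha$ with $\alpha>1$. If $G$ has minimum degree at least $\delta>0$, then every greedy sequence costs $O(n/\delta)$.
\end{cor}
\begin{proof}
At most $2(k+1)n/\delta$ nodes have $r_v\le k$. This follows from Lemma~\ref{lem:count} for $k\le\delta/2$ and is trivial for larger $k$.
So the cost is
\[
\sum_{k\ge0}\bigl(f(k)-f(k+1)\bigr)\,|\{v:r_v\le k\}|\le\frac{2n}{\delta}\sum_{k\ge0}f(k)\,.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:greedy}
Let $f=f_\alpha$ with $\alpha>0$, and let $\Gamma(n)=(n/F(n))^{\alpha/(\alpha+1)}$.
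Every greedy sequence on a connected $n$-node graph $G$ costs $O(\Gamma(n))\cdot\OPT(G)$.
For every large $n$ there is a connected graph $G$ with at most $n$ nodes on which every greedy sequence costs $\Omega(\Gamma(n))\cdot\OPT(G)$.
\end{thm}
\noindent The sum $F(n)$ has order $n^{1-\alpha}$, $\log n$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This gives the greedy column of the table.

\begin{proof}
Nodes with $1+\deg v\le2(1+r_v)$ cost at most $2^\alpha\OPT(G)$ in total, by Lemma~\ref{lem:opt}.
Let $S_i$ be the set of the remaining nodes with $2^i\le1+r_v<2^{i+1}$.
They satisfy $1+\deg v\le2(\deg v-r_v)$, so Lemma~\ref{lem:count} gives $\sum_{v\in S_i}(1+\deg v)\le2^{i+2}n$.
By H\"older's inequality and Lemma~\ref{lem:opt},
\[
|S_i|\le\Bigl(\sum_{v\in S_i}(1+\deg v)\Bigr)^{\frac{\alpha}{\alpha+1}}\Bigl(\sum_{v\in S_i}f(\deg v)\Bigr)^{\frac1{\alpha+1}}
\le(2^{i+2}n)^{\frac{\alpha}{\alpha+1}}\,\OPT(G)^{\frac1{\alpha+1}}.
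\]
A node of $S_i$ costs at most $2^{-i\alpha}$, and the resulting series in $i$ converges.
The ratio is therefore $O\bigl(1+(n/\OPT(G))^{\alpha/(\alpha+1)}\bigr)$, which is $O(\Gamma(n))$ because $\OPT(G)\ge F(n)$.

For the example, let $q=\lceil(n/F(n))^{1/(\alpha+1)}\rceil$ and $t=\lfloor(n-1)/(2q+2)\rfloor$.
Take nodes $p_0,\dots,p_t$, and join $p_i$ to $p_j$ when $1\le|i-j|\le2$.
Add a clique of $tq$ nodes, split it into $t$ groups of size $q$, and join the $i$-th group to $p_i$ for $1\le i\le t$.
Let $G$ consist of two copies of this graph that share $p_0$.
Installing the cliques first shows that $\OPT(G)\le2F(n)+2tf(q)+1\le4F(n)$.

A greedy sequence is connected, so it enters at least one copy through $p_0$.
Consider the step at which it chooses the first clique node of that copy.
This node has exactly one installed neighbor, so no uninstalled node has two.
The installed nodes of the copy form a connected set containing $p_0$ and another $p_i$, and so they span an edge.
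Starting from the ends of any edge among $p_0,\dots,p_t$, and repeatedly adding a node with two neighbors in the set, we obtain all of $p_0,\dots,p_t$.
Hence all these nodes are already installed.
They span $2t-1$ edges, so $p_1,\dots,p_t$ cost at least $tf(2)$ by Jensen's inequality.
Finally, $t/F(n)=\Omega(\Gamma(n))$.
\end{proof}

\section{Slowly Decreasing Cost Functions}

For $\alpha\le1$, the loss in Theorem~\ref{thm:greedy} is not caused by connectivity.
We show this by joining up the sources of a given sequence along short paths.
The paths are chosen with random labels, as in the probabilistic proof of the Caro--Wei bound (see \cite{AS}).

\begin{thm}\label{thm:slow}
For every non-increasing $f\ge0$ and every sequence $\sigma$ of a connected graph $G$, there is a connected sequence $\sigma'$ with
\[
C_G(\sigma')\le C_G(\sigma)+e\,f(1)\sum_{v\in V}\frac1{1+r(v,G,\sigma)}\,.
\]
\end{thm}
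\begin{proof}
Sources, predecessors and $r_v$ refer to $\sigma$.
Give the nodes independent labels $\lambda_v$, uniform in $(0,1)$.
If $v$ is not a source, let $\phi(v)$ be its predecessor with the smallest label, and put
\[
\chi(v)=\max\bigl\{0,\;1+\ln\lambda_{\phi(v)}-\ln\lambda_v\bigr\}.
\]
The label $\lambda_{\phi(v)}$ is independent of $\lambda_v$ and has mean $1/(1+r_v)$.
Since $\int_0^{ea}\ln(ea/x)\,dx=ea$, we get $\mathbb E\chi(v)\le e/(1+r_v)$.
For a source $v$ put $\chi(v)=1-\ln\lambda_v$, which has mean $2<e$.
Fix labels for which $\sum_v\chi(v)\le e\sum_v1/(1+r_v)$.

Install the first node of $\sigma$ and repeat the following.
Let $v$ be the earliest node of $\sigma$ that is uninstalled and has an installed neighbor.
If all its predecessors are installed, install $v$, at cost at most $f(r_v)$.
Otherwise let $u_0$ be an uninstalled predecessor, and put $u_{i+1}=\phi(u_i)$ until a source $u_j$ is reached.
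All the $u_i$ lie in $P_{u_0}$, so they are uninstalled by Lemma~\ref{lem:fresh}.
Install $v,u_0,\dots,u_j$ in this order.

The source $u_j$ costs no more than it does in $\sigma$, and each of the other $j+1$ nodes costs at most $f(1)$.
By telescoping,
\[
\sum_{i=0}^{j}\chi(u_i)\ge j+1-\ln\lambda_{u_0}\ge j+1\,.
\]
The paths of different rounds are disjoint, so the total increase in cost is at most $f(1)\sum_v\chi(v)$.
\end{proof}

\begin{cor}\label{cor:slow}
If $f$ is non-increasing and $f(k)\ge c/(1+k)$ for some $c>0$ and all $k$, then $\Pi_f(n)\le1+ef(1)/c$.
In particular, $\Pi_{f_\alpha}(n)\le1+e\,2^{-\alpha}$ for $0<\alpha\le1$.
\end{cor}

\section{Rapidly Decreasing Cost Functions}

Throughout this section $f=f_\alpha$ with $\alpha>1$.
Theorem~\ref{thm:slow} and H\"older's inequality give $\Pi_f(n)=O(n^{1-1/\alpha})$.
The true exponent is smaller by the factor $(2\alpha+2)/(2\alpha+3)$.

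\begin{thm}\label{thm:main}
For fixed $\alpha>1$ and $\theta$ as in \eqref{eq:theta},
\[
\Pi_{f_\alpha}(n)=\Omega\bigl(n^\theta/\log^{\alpha+1}n\bigr)
\qquad\text{and}\qquad
\Pi_{f_\alpha}(n)=O(n^\theta)\,.
\]
\end{thm}

Both halves of the proof use the same four scales. For a large parameter $y$, let
\[
L=y^{\alpha-1},\qquad b=y^{2\alpha+1},\qquad D=y^{2\alpha+3},\qquad W=y^{4\alpha+1}.
\]
They satisfy
\begin{equation}\label{eq:scales}
W=L^2D,\qquad b^2=yW,\qquad Wb^{\alpha-1}=D^\alpha,\qquad Lb^{\alpha-1}=(D^\alpha)^\theta .
\end{equation}

\subsection{The Construction}

We replace each link of Proposition~\ref{prop:linear} by a long corridor that is cheap to install from its far end.
Coming from the near end, a planner would like to advance with a large group of nodes that aid each other.
A few wide, sparse layers at the entrance make it expensive to bring such a group through.
Many narrower layers follow, which are still too sparse for a new group to be formed cheaply.
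Sparseness of small sets is used in a similar way to bound contagious sets in \cite{CFKR}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Round $L,b,D,W$ up to integers, so that \eqref{eq:scales} holds up to constant factors.
Let $h=\lceil\alpha\log_2y\rceil$ and $g=\lceil b^{\alpha-1}/h\rceil$.

\emph{The corridor.}
Take wide layers $\Lambda_1,\dots,\Lambda_h$ of $W$ nodes each, followed by narrow layers $\Lambda_{h+1},\dots,\Lambda_{h+L}$ of $LD$ nodes each.
The number of nodes is $N=O(hW)$, and $\ln N=O(h)$.
Join each pair in $\Lambda_i\times\Lambda_{i+1}$ independently with probability $2D/|\Lambda_{i+1}|$.
This probability is $p:=2D/W$ for $i<h$ and $2/L$ for $i\ge h$.
Call the two kinds of edges \emph{wide} and \emph{narrow}.
For large $y$ we can fix an outcome with the following properties.
\begin{itemize}
\item[(a)] For $i<h+L$, every node of $\Lambda_i$ has at least $D$ neighbors in $\Lambda_{i+1}$.
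\item[(b)] Every set of $t$ nodes spans at most $pt^2+2t\ln N$ wide edges and at most $(2/L)t^2+2t\ln N$ narrow edges.
\end{itemize}
Indeed, (a) fails with probability at most $Ne^{-D/4}$ by Chernoff's bound.
For (b), let $X$ count independent edges, each of probability at most $q$, within a fixed set of $t$ nodes.
Then $\mathbb Ee^X\le e^{qt^2}$, so $\Pr(X>qt^2+2t\ln N)\le N^{-2t}$.
A union bound shows that (b) fails with probability at most $2\sum_{t\ge1}N^{-t}$.

\emph{The graph.}
Form a chain from cliques $K_0,\dots,K_g$ of $D$ nodes each, with a copy of the corridor between $K_{a-1}$ and $K_a$ for each $a$.
Join its last layer completely to $K_a$.
Choose $b$ \emph{gate} nodes in $K_{a-1}$ and join each to $b$ nodes of $\Lambda_1$.
Assign these edges cyclically, so that a node of $\Lambda_1$ receives at most $\lceil b^2/W\rceil=O(y)$ of them.
Let $G$ consist of two chains that share $K_0$.
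It is connected and has $O(ghW)=O(D^\alpha)$ nodes.

\emph{A cheap sequence.}
Install each chain from $K_g$ toward $K_0$, layer by layer, with the gates first in each clique.
Each copy of $K_g$ costs $F(D)=O(1)$.
Every corridor node costs at most $D^{-\alpha}$, by (a).
Every other clique costs at most $bf(b)+\sum_{k\ge b}f(k)=O(b^{1-\alpha})$.
Hence $\OPT(G)=O(1)$.

\emph{Connected sequences.}
A connected sequence enters at least one chain through $K_0$.
Fix a corridor of that chain, between $K_{a-1}$ and $K_a$.
We show that its nodes cost $\Omega(L/h^\alpha)$.

For $1\le i\le h+1$, let $T_i$ be the current number of installed nodes in $\Lambda_i\cup\dots\cup\Lambda_{h+L}$, and let $\tau_i=2^{h+1-i}L$.
When the first node of the last layer has been installed, every layer contains an installed node, and so $T_{h+1}\ge\tau_{h+1}$.
Therefore there is a first moment at which $T_i=\tau_i$ for some $i$, and no node of $K_a$ is installed by then.
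At that moment $T_j\le\tau_j$ for all $j$.
Write $\tau=\tau_i$, and let $S$ be the set of $\tau$ nodes counted by $T_i$.

We bound the number of edges that join nodes of $S$ to their predecessors.
Those in the corridor lie within a set of at most $2\tau$ nodes, so at most $4p\tau^2+4\tau\ln N$ of them are wide.
The narrow ones lie within a set of $T_h\le2L$ nodes, so there are $O(Lh)=O(\tau h)$ of them.
If $i=1$, there are also $O(y\tau)$ edges to $K_{a-1}$.
Since $\tau_1=\Theta(Ly^\alpha)$ and $p\tau_1=\Theta(y)$, this last term is $O(p\tau^2)$.

Thus the nodes of $S$ have $O(p\tau+h)$ predecessors on average.
By Jensen's inequality, their cost is at least a constant times
\[
\min\Bigl\{\frac{\tau}{(p\tau)^\alpha},\frac{\tau}{h^\alpha}\Bigr\}
\ge\min\Bigl\{\frac{\tau_1}{(p\tau_1)^\alpha},\frac{L}{h^\alpha}\Bigr\}
=\Omega\Bigl(\frac L{h^\alpha}\Bigr),
\]
where we used $L\le\tau\le\tau_1$ and $\alpha>1$.
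The $g$ corridors together cost $\Omega(Lb^{\alpha-1}/h^{\alpha+1})$.
Given $n$, choose $y$ so that $D^\alpha$ is a sufficiently small constant multiple of $n$.
Then $G$ has at most $n$ nodes, and \eqref{eq:scales} gives the bound.
\end{proof}

\subsection{Repairing an Arbitrary Sequence}

We now show that no graph is substantially worse.
Fix a connected graph $G$ on $n$ nodes and a sequence $\sigma$, to which $r_v$, predecessors and sources refer.
Choose $y$ so that $D^\alpha=n$, without rounding.
We may assume that $n$ is large, since the ratio of any two sequences is at most $n$.

Give each node the weight $w(v)=f(r_v)+1/n$, so that $w(V)\le2C_G(\sigma)$.
Call a set $X$ \emph{light} if $w(X)<b^{1-\alpha}$, and \emph{heavy} otherwise.
A set that contains a source is heavy.
The plan is to get close to a new heavy set for every $O(L)$ that we spend.

\begin{lem}\label{lem:light}
Let $X$ be light.
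\begin{itemize}
\item[(i)] For $0\le\gamma\le\alpha$, we have $\sum_{v\in X}(1+r_v)^{-\gamma}\le WD^{-\gamma}$.
\item[(ii)] The average of $1+r_v$ over any $j$ nodes of $X$ is at least $j^{1/\alpha}b^{1-1/\alpha}$, and hence at least $\min\{j,b\}$.
\end{itemize}
\end{lem}
\begin{proof}
We have $(D/(1+r_v))^\gamma\le1+(D/(1+r_v))^\alpha=n\,w(v)$.
Summing over $X$ and using $nb^{1-\alpha}=W$ gives (i).
If the average in (ii) is $x$, then $jx^{-\alpha}\le w(X)<b^{1-\alpha}$ by Jensen's inequality.
\end{proof}

For the next two lemmas fix a node $u$, and work inside $P_u$ with nothing installed.
Let $B_j$ be the set of nodes within distance $j$ of $u$ in $P_u$, and let $\ell=\lceil L\rceil$.
Put $c=3^{-\alpha/(\alpha-1)}$.
The first lemma forms a large group of installed nodes.

\begin{lem}\label{lem:group}
If $B_\ell$ is light, then at least $cb/6$ nodes of $P_u$ can be installed by a connected sequence that starts at $u$ and costs $O(L)$.
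\end{lem}
\begin{proof}
We find a dense subgraph of $B_\ell$.
Every $v\in B_\ell$ has $f(r_v)<b^{1-\alpha}$, so $r_v\ge2$.
Call $j\in\{0,\dots,\ell-1\}$ \emph{slow} if $|B_{j+1}|\le2|B_j|$.
At most $\log_2n$ indices are not slow, so at least $L/2$ are slow.

For $v\in B_j$, let $\rho_j(v)$ be its rank in $B_j$ under $\sigma$, starting from $1$.
For slow $j$, let $A_j$ be the longest initial segment of $B_j$ whose nodes all satisfy $\rho_{j+1}(v)>2\rho_j(v)$.
The first node of $B_j$ satisfies this condition, because it has two predecessors in $B_{j+1}$.
The last node, which is $u$, does not, because $j$ is slow.
The first node that fails has rank at most $2|A_j|+2$ in $B_{j+1}$. Consequently,
\begin{equation}\label{eq:closed}
\text{$A_j$ and all its predecessors lie in a subset of $B_{j+1}$ of size at most $3|A_j|$.}
\end{equation}

Call $v\in A_j$ \emph{poor in $A_j$} if $\rho_j(v)\ge8L(1+r_v)$.
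If $v$ lies in both $A_j$ and $A_{j'}$ with $j<j'$, then $\rho_{j'}(v)\ge\rho_{j+1}(v)>2\rho_j(v)$.
Summing a geometric series for each $v$, and applying Lemma~\ref{lem:light}(i) with $\gamma=1$, we get
\[
\sum_{j\text{ slow}}\ \sum_{v\text{ poor in }A_j}\frac1{\rho_j(v)}
\le\sum_{v\in B_\ell}\frac{2}{8L(1+r_v)}\le\frac{W}{4LD}=\frac L4\,.
\]
So the inner sum is at most $1/2$ for some slow $j$.
Fix this $j$, and let $s=|A_j|$ and $\mu=\sum_{v\in A_j}r_v$.

Ranks in $A_j$ are at most $s$, so at most $s/2$ of its nodes are poor.
The others have distinct ranks, which sum to at least $s^2/8$, and each has $r_v\ge(1+r_v)/2>\rho_j(v)/(16L)$.
Hence $\mu\ge s^2/(128L)$.
Moreover, $1+r_v\le3s$ on $A_j$ by \eqref{eq:closed}.
Lemma~\ref{lem:light}(ii) gives $3s\ge s^{1/\alpha}b^{1-1/\alpha}$, that is, $s\ge cb$.
The same lemma then gives $\mu\ge cbs/2$.

The set in \eqref{eq:closed} has at most $3s$ nodes and spans at least $\mu$ edges.
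Repeatedly delete nodes of degree less than $\delta:=\mu/(3s)$.
This cannot delete all nodes; let $H$ be a component of what remains.
Then
\[
|H|\ge\delta\ge cb/6\qquad\text{and}\qquad |H|/\delta\le9s^2/\mu=O(L)\,.
\]
Install a shortest path from $u$ to $H$, at cost at most $\ell+1$.
Then continue with a greedy sequence of $H$ that starts at the end of this path.
By Corollary~\ref{cor:dense} it costs $O(L)$.
\end{proof}

The second lemma carries the group forward.
It uses a weighted greedy rule, which favors nodes that have many predecessors in $\sigma$.

\begin{lem}\label{lem:reach}
There are a connected sequence on a subset $U$ of $P_u$, which starts at $u$ and costs $O(L)$, and a heavy set $Z\subseteq P_u$ whose nodes are all within distance $\ell$ of $U$.
\end{lem}
\begin{proof}
If $B_\ell$ is heavy, take $U=\{u\}$ and $Z=B_\ell$.
Otherwise begin with the sequence of Lemma~\ref{lem:group}.
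Let $U$ denote the current installed set, and let $N[U]$ be $U$ together with its neighbors in $P_u$.
For $z\notin U$, let $k_z$ be its current number of neighbors in $U$.
While $N[U]$ is light, install a node $z\in N[U]\setminus U$ of least \emph{price} $f(k_z)/(1+r_z)$.
Since $P_u$ is connected and heavy, the process ends with a heavy set $Z=N[U]$.
It remains to bound its cost.

When a node is chosen at price at least $t$, we have
\begin{equation}\label{eq:price}
1+k_z\le\bigl(t(1+r_z)\bigr)^{-1/\alpha}\qquad\text{for all }z\in N[U]\setminus U.
\end{equation}
Let $j=\lceil cb/6\rceil\le b$.
By Lemma~\ref{lem:light}(ii), the $j$ nodes of $U$ that are earliest in $\sigma$ satisfy $\sum r_v\ge j(j-1)$.
At most $\binom j2$ of the edges to their predecessors lie within $U$, so at least $\binom j2$ edges leave $U$.
Summing \eqref{eq:price} and using Lemma~\ref{lem:light}(i) with $\gamma=1/\alpha$ gives $\binom j2\le W(tD)^{-1/\alpha}$.
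Since $b^2=yW$, all prices paid are at most a number $t^*$ with
\[
t^*D=O(y^{-\alpha})\,.
\]

The last step of the process, if there is one, costs at most $1$.
Let $X$ be the light set $N[U]$ just before that step.
It contains all previously chosen nodes and all their neighbors in $P_u$.
Those chosen with $1+k_v\ge(1+r_v)/2$ cost at most $2^\alpha w(X)=O(1)$ in total.
Let $Q$ be the set of the others.
Each $v\in Q$ had at least $r_v-k_v>(1+r_v)/2$ uninstalled neighbors when it was chosen.

Let $Q_t$ consist of the nodes of $Q$ chosen at price at least $t$.
We count the pairs $(v,z)$ with $v\in Q_t$ and $z$ a neighbor of $v$ that was uninstalled when $v$ was chosen.
As in Lemma~\ref{lem:count}, fix $z\in X$ and consider the last such $v$.
The number of pairs with this $z$ is at most the value of $1+k_z$ when $v$ was chosen.
At that time either $k_z=0$ or \eqref{eq:price} applies.
By Lemma~\ref{lem:light}(i),
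\[
\sum_{v\in Q_t}(1+r_v)\le2\sum_{z\in X}\Bigl(1+\bigl(t(1+r_z)\bigr)^{-1/\alpha}\Bigr)\le2W\bigl(1+(tD)^{-1/\alpha}\bigr).
\]
The cost of $v$ is its price times $1+r_v$. Hence $Q$ costs
\[
\int_0^{t^*}\sum_{v\in Q_t}(1+r_v)\,dt
\le\frac{2W}{D}\Bigl(t^*D+\frac{\alpha}{\alpha-1}(t^*D)^{1-1/\alpha}\Bigr)
=O(L^2y^{1-\alpha})=O(L)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We grow a connected installed set $I$, starting with the first node of $\sigma$.
We also keep a set of \emph{marked} nodes, initially empty, each within distance $\ell$ of $I$.
In each round, let $v$ be the earliest node of $\sigma$ that is uninstalled and is marked or adjacent to $I$.
There are three cases.
\begin{enumerate}
\item If $v$ is a source, install a shortest path from $I$ to $v$. This costs at most $\ell$.
\item If $v$ is not a source and all its predecessors are installed, install $v$. This costs at most $f(r_v)$.
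\item Otherwise $v$ has an uninstalled predecessor $u$.
By Lemma~\ref{lem:fresh}, $P_u$ has no installed node. By the choice of $v$, it then has no marked node either.
Install a shortest path from $I$ to $v$.
Then follow the sequence of Lemma~\ref{lem:reach} from $u$, skipping any nodes of the path, and mark $Z$.
Additional installed nodes can only lower costs, so the round costs $O(L)$.
\end{enumerate}
Every round installs $v$, so the procedure ends with a connected sequence of $G$.

Each source costs $1$ in $\sigma$, so there are at most $C_G(\sigma)$ rounds of the first kind.
Rounds of the second kind cost at most $C_G(\sigma)$ in total.
The sets marked in rounds of the third kind are disjoint and heavy, so there are at most $b^{\alpha-1}w(V)\le2b^{\alpha-1}C_G(\sigma)$ such rounds.
By \eqref{eq:scales}, the total cost is
\[
O(Lb^{\alpha-1})\,C_G(\sigma)=O(n^\theta)\,C_G(\sigma)\,.
\]
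Taking $\sigma$ optimal completes the proof.
\end{proof}

\section{Conclusion}

Under every power-law cost, always repairing the most accessible node can lose a polynomial factor.
For $\alpha\le1$, all but a constant factor of this loss can be avoided while still working outward from one site.
For $\alpha>1$, such a planner can lower the worst-case exponent from $\alpha/(\alpha+1)$ to $\theta$ and no further, although two sites suffice to install our examples at constant cost.
The upper bounds on the price of connectivity convert a given sequence into a connected one; they do not find a good sequence to begin with.

Two questions remain.
The bounds of Theorem~\ref{thm:main} differ by a factor $\log^{\alpha+1}n$, and we do not know the correct power of the logarithm.
We also do not know whether the condition $f(k)=\Omega(1/k)$ of Corollary~\ref{cor:slow} is necessary for a bounded price among all decreasing convex costs with $f(1)>0$.

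\begin{thebibliography}{9}

\bibitem{AS}
N.~Alon and J.~H. Spencer.
\newblock {\em The Probabilistic Method}.
\newblock Wiley, fourth edition, 2016.

\bibitem{BM}
N.~A. Borsik and P.~Madarasi.
\newblock Separable convex optimization over indegree polytopes.
\newblock arXiv:2509.06182, 2025.

\bibitem{CFKR}
A.~Coja-Oghlan, U.~Feige, M.~Krivelevich, and D.~Reichman.
\newblock Contagious sets in expanders.
\newblock In {\em Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms}, 2015.

\bibitem{GBN}
A.~Gutfraind, M.~Bradonji\'c, and T.~Novikoff.
\newblock Optimal recovery of damaged infrastructure networks.
\newblock arXiv:1207.2799, 2012.

\bibitem{GKLR}
A.~Gutfraind, J.~Kun, \'A.~D. Lelkes, and L.~Reyzin.
\newblock Network installation and recovery: approximation lower bounds and faster exact formulations.
\newblock arXiv:1411.3640, 2014.

\bibitem{NI}
H.~Nagamochi and T.~Ibaraki.
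\newblock A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph.
\newblock {\em Algorithmica}, 7:583--596, 1992.

\bibitem{TY}
R.~E. Tarjan and M.~Yannakakis.
\newblock Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs.
\newblock {\em SIAM Journal on Computing}, 13(3):566--579, 1984.

\end{thebibliography}

\end{document}
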